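# On the worst-case order of convergence of Broyden-Gay-Schnabel's method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider Broyden's method with projected updates near a regular solution of a system of $n$ equations with Lipschitz Jacobian. Martínez proved that a convergent sequence has R-order at least the positive root of $\rho^{2n}-\rho^{2n-1}-1=0$, provided that $n$ independent increments are completed between restarts. Under the same hypotheses we prove a larger order for every $n\ge2$; its logarithm is asymptotically twice as large. For $n\ge12$ we determine the least possible order under these hypotheses exactly. We also bound the order of superlinearly convergent sequences which complete at least $n/2+1$ increments between restarts.

**Key words:** Nonlinear systems, projected updates, restarts, R-order of convergence, singular values.

**AMS:** 65H10

---

## 1. Introduction

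Broyden's method ([1]) solves $n$ equations in $n$ unknowns with one function evaluation per iteration. Gay ([5]) showed that its local convergence is $2n$-step Q-quadratic. Gay and Schnabel ([6]) modified the update so that it retains several secant equations, and restarts when a new increment is nearly dependent on the retained ones. We call the increments between two restarts a *cycle*. A cycle is *complete* if it has $n$ increments.

Let $\rho_n$ be the positive root of $\rho^{n+1}-\rho^n-1=0$. This is the R-order guaranteed for the sequential secant method with uniformly independent increments ([11]). Prompted by a conjecture of Gay, Martínez ([10], Theorem 3.1) proved that Gay-Schnabel's method has R-order at least $\rho_{2n-1}$ if it converges and its cycles are complete. Since $\log\rho_n\sim(\log n)/n$, the logarithms of the two orders differ asymptotically by a factor of two.

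Later work gives superlinear convergence for stable multipoint secant methods ([2], [3]) and faster convergence of Broyden's method when some equations are linear ([9]). Griewank, Schlenkrich and Walther ([7]) reach the order $\rho_n$ without independence assumptions, but with an update that uses derivative information. We know of no improvement of Martínez's bound for Gay-Schnabel's method itself.

We keep Martínez's hypotheses and prove that the R-order is at least $\tau_n=\lambda_0^{1/n}$, where $\lambda_0$ is the positive solution of

$$\lambda_0=(1+1/\lambda_0)^{n-1}+1/\lambda_0. \tag{1.1}$$

For all $n\ge2$ this exceeds both $\rho_{2n-1}$ and $\rho_n^{1-1/n}$. For $n\ge12$ we raise the bound to $\omega_n=\lambda^{1/n}$, where $\lambda$ is the largest real root of

$$\lambda^{n-3}(\lambda-1)(\lambda^2-\lambda-1)=(\lambda+1)^{n-4}(\lambda^3+\lambda^2-2\lambda-1), \tag{1.2}$$

and we construct a system on which $\omega_n$ is attained. We have $\omega_n<\rho_n$. The order $\rho_n$ is recovered if, in addition, every $n$ consecutive increments are uniformly independent. A further bound covers superlinearly convergent sequences whose cycles have at least $n/2+1$ increments.

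In [10] the error of the Jacobian approximation is estimated in norm. Here we estimate each of its singular values, and use the fact that independent increments cannot all be governed by the largest one.

## 2. Preliminary results

We use the 2-norm. Let $n\ge2$, let $D\subset\mathbb R^n$ be open, and let $F\in C^1(D,\mathbb R^n)$ have Jacobian $J$. We assume throughout that

$$F(x^*)=0,\qquad J_*=J(x^*)\text{ is non-singular},\qquad \|J(x)-J(y)\|\le M\|x-y\|\ \text{ on }D. \tag{2.1}$$

Then, for $x,y$ in a ball about $x^*$,

$$\|F(y)-F(x)-J_*(y-x)\|\le M\max\{\|x-x^*\|,\|y-x^*\|\}\,\|y-x\|. \tag{2.2}$$

The R-order of a sequence $x^k\to x^*$ is the supremum of the $\rho\ge1$ for which $\limsup\|x^k-x^*\|^{1/\rho^k}<1$. The letters $K,c$ denote positive constants independent of the iteration. They may change from line to line.

Let $\mu_1(X)\ge\mu_2(X)\ge\dots$ be the singular values of $X$. We use these standard facts ([8], Chapter 3):

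- $\mu_i(X+Y)\le\mu_i(X)+\|Y\|$ and $\mu_i(YXZ)\le\|Y\|\mu_i(X)\|Z\|$. In particular, deleting columns does not increase $\mu_i$.
- If $X$ is $n\times n$ and $\|Xv\|\le\delta\|v\|$ on a subspace of dimension $n-i+1$, then $\mu_i(X)\le\delta$.
- The volume spanned by $i\le n$ vectors is the product of the singular values of the matrix they form.

The first lemma is a variant of Lemma 2.4 of [10].

**Lemma 2.1.** *Let $u_1,\dots,u_L\in\mathbb R^n$ be unit vectors, each at distance at least $\sigma\in(0,1)$ from the span of the preceding ones. Then $\mu_L(u_1,\dots,u_L)\ge(\sigma/\sqrt n)^{n-1}$.*

*Proof.* The product of the singular values is at least $\sigma^{L-1}$, and none of them exceeds $\sqrt n$. ∎

For $n\ge4$ and $0<t<(\sqrt5-1)/2$ put

$$v_1=1,\qquad v_2=1+\frac{t}{1-t-t^2},\qquad v_j=(v_2+t)(1+t)^{j-3}\quad(3\le j\le n). \tag{2.3}$$

For $\lambda>(1+\sqrt5)/2$ and $t=1/\lambda$, equation (1.2) is equivalent to

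$$\lambda=v_n+t. \tag{2.4}$$

The right side decreases from $\infty$ to $1$ as $\lambda$ increases, so there is exactly one solution in this range. From now on $\lambda$ is that solution, $t=1/\lambda$ and $t_0=1/\lambda_0$.

**Lemma 2.2.**

a) *For $n\ge2$, $\max\{\rho_{2n-1},\rho_n^{1-1/n}\}<\tau_n<\rho_n$.*

b) *For $n\ge4$, $\tau_n<\omega_n<\rho_n$ and $t<1-t-t^2$.*

c) *For $n\ge12$, $t<t_0<0.173$ and $t_0<1.011\,t$.*

*Proof.* Let $\varphi(s)=(1+s)^{n-1}+s$. A positive number $\ell$ is smaller than $\lambda_0$ exactly when $\ell<\varphi(1/\ell)$. The number $\Lambda=\rho_n^n$ solves $\Lambda=(1+1/\Lambda)^n$.

a) Since $\varphi(s)<(1+s)^n$, we have $\lambda_0<\Lambda$. Hence $\lambda_0>(1+1/\Lambda)^{n-1}=\rho_n^{n-1}$. For $\rho=\rho_{2n-1}$ we have $\rho=1+\rho^{1-2n}<1+\rho^{-n}$, so $\rho^n=\rho^{n-1}+\rho^{-n}<\varphi(\rho^{-n})$.

b) The identity

$$v_3=(1+t)^2+\frac{t^3(2+t)}{1-t-t^2} \tag{2.5}$$

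gives $\lambda>\varphi(t)$, that is, $\lambda>\lambda_0$. Now $\lambda_0$ increases with $n$ and equals $1+\sqrt2$ for $n=3$. Thus $t<\sqrt2-1$, which means $t<1-t-t^2$. Then (2.5) gives $v_3<(1+t)^3-t$. Hence $\lambda<(1+t)^n$, and $\lambda<\Lambda$.

c) We have $\varphi(1/5.8)>5.9$, so $t_0<1/5.8$. For $t<0.173$, (2.5) gives $v_3<1.011(1+t)^2$. Therefore $\lambda<1.011\,\varphi(t)<1.011\,\lambda_0$. ∎

## 3. Gay-Schnabel's updating

Fix a tolerance $\sigma\in(0,1)$. The method is

$$x^{k+1}=x^k-B_k^{-1}F(x^k),\qquad B_{k+1}=B_k+\frac{(y_k-B_ks_k)z_k^\top}{z_k^\top s_k}, \tag{3.1}$$

where $s_k=x^{k+1}-x^k$ and $y_k=F(x^{k+1})-F(x^k)$. The increment $s_0$ opens the first cycle, with $z_0=s_0$. For $k\ge1$, take the component of $s_k$ orthogonal to the earlier increments of the current cycle. If its norm is at least $\sigma\|s_k\|$, this component is $z_k$, and $s_k$ joins the cycle. Otherwise $z_k=s_k$, and $s_k$ opens a new cycle.

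As in [10], we assume that $x^k\in D$, $F(x^k)\ne0$ and $B_k$ is invertible for all $k$. We write

$$E_k=x^k-x^*,\qquad h_k=\|s_k\|,\qquad u_k=s_k/h_k,\qquad \varepsilon_k=h_{k+1}/h_k.$$

Martínez's hypothesis is

**(H)** $x^k\to x^*$, and all but finitely many cycles are complete.

For $m\le n$ we also consider

**(H$_m$)** $x^k\to x^*$ Q-superlinearly, and all but finitely many cycles have at least $m$ increments.

Superlinear convergence holds when $x^0$ and $B_0$ are close enough to $x^*$ and $J_*$ ([6]).

When we discuss one cycle, we renumber its iterations $1,\dots,L$. The indices $L+1,L+2$ denote the next two iterations. The superscripts $-$ and $+$ refer to the preceding and the following cycle. Let $Q_j$ be the orthogonal projector on the span of $s_1,\dots,s_{j-1}$, so that $z_j=(I-Q_j)s_j$. Put $G=B_1-J_*$. Let $H$ be the matrix with $Hs_j=y_j-J_*s_j$ for $j\le L$ which vanishes on the orthogonal complement of these increments.

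**Proposition 3.1.** *In every cycle,*

$$B_j-J_*=G(I-Q_j)+HQ_j\quad(1\le j\le L+1),\qquad F(x^{j+1})=(H-G)z_j\quad(1\le j\le L). \tag{3.2}$$

*Moreover, (H) implies (H$_n$).*

*Proof.* The update gives $B_{j+1}s_j=y_j$ and does not change $B_j$ on $z_j^\perp$. This subspace contains $s_1,\dots,s_{j-1}$ and every vector orthogonal to $s_1,\dots,s_j$. The first formula follows by induction (compare [6]). The second follows from $F(x^{j+1})=y_j-B_js_j$.

By (2.2) and Lemma 2.1, $\|H\|\le K\max_{j\le L+1}\|E_j\|$ in late cycles. Under (H) we have $G=H^-$, so $B_k\to J_*$. Then $B_kE_{k+1}=B_kE_k-F(x^k)=o(\|E_k\|)$. ∎

Under (H$_m$) we have $\varepsilon_k\to0$ and $E_k/h_k=-u_k+o(1)$. From now on we consider only sufficiently late cycles. In these, $h_k$ decreases, $\|Hu_j\|\le Kh_j$ and $\|H\|\le Kh_1$. We put $d=n-m$, so that $d=0$ under (H).

**Proposition 3.2.** *Assume (H$_m$), and let $N=(E_2/h_1,\dots,E_{L+1}/h_L)$. Then $\mu_{d+i}(N)\le Kh_i^-$ for $1\le i\le L-d$.*

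*Proof.* By (3.2), $Gu_j^-=H^-u_j^-$, and this vector has norm at most $Kh_j^-$. By Lemma 2.1, $\|Gv\|\le Kh_i^-\|v\|$ on the span of $u_i^-,\dots,u_m^-$. This span has dimension $n-(d+i)+1$, so $\mu_{d+i}(G)\le Kh_i^-$.

By (2.2) and (3.2), $J_*E_{j+1}=-Gz_j+O(h_1h_j)$. Thus $N=-J_*^{-1}GZ+O(h_1)$, where $Z$ has the orthogonal columns $z_j/h_j$ and $\|Z\|\le1$. Since $h_1\le h_i^-$, the result follows. ∎

**Proposition 3.3.**

a) *Under (H$_m$), the $(d+i)$-th largest of $\varepsilon_1,\dots,\varepsilon_{L-1}$ is at most $Kh_i^-$, for $1\le i\le L-1-d$.*

b) *Under (H), $\varepsilon_n\le Kh_1^-$. If also $|\det(u_2,\dots,u_{n+1})|\ge c$, the $i$-th largest of $\varepsilon_1,\dots,\varepsilon_n$ is at most $Kh_i^-$, for $1\le i\le n$.*

c) *Under (H), if $n\ge3$,*

$$h_{n+2}\le K\max\{h_1^2\,h_1^-\cdots h_n^-,\ \ h_2^2\,h_1^-\cdots h_{n-1}^-,\ \ h_{n+1}h_3\}.$$

*Proof.* a) The $j$-th column of $N$ is $\varepsilon_j(-u_{j+1}+o(1))$. Keep only the columns belonging to the $d+i$ largest of $\varepsilon_1,\dots,\varepsilon_{L-1}$. By Lemma 2.1, the least singular value of this submatrix is at least $c$ times the smallest retained $\varepsilon_j$. It is also at most $\mu_{d+i}(N)$, and Proposition 3.2 applies.

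b) We have $\varepsilon_n\le K\|N\|\le Kh_1^-$. Under the additional assumption, the proof of a) applies to all $n$ columns.

c) In the following cycle, (3.2) gives $F(x^{n+2})=(H^+-H)s_{n+1}$. Here $s_{n+1}=E_{n+2}-E_{n+1}$ and $\|HE_{n+2}\|=o(h_{n+2})$. Hence $h_{n+2}\le K(\|HE_{n+1}\|+h_{n+1}^2)$.

Write $E_{n+1}=\sum_{j=1}^n\alpha_ju_j$. Lemma 2.1 gives $|\alpha_j|\le Kh_{n+1}$, and so

$$h_{n+2}\le K(|\alpha_1|h_1+|\alpha_2|h_2+h_{n+1}h_3). \tag{3.3}$$

Let $i=1$ or $2$. Since $s_j=E_{j+1}-E_j$, Lemma 2.1 gives

$$\operatorname{vol}(E_{i+1},\dots,E_{n+1})=\operatorname{vol}(s_{i+1},\dots,s_n,E_{n+1})\ge c\,h_{i+1}\cdots h_n|\alpha_i|.$$

The left side is $h_i\cdots h_n$ times the volume spanned by the last $n-i+1$ columns of $N$. By Proposition 3.2, that volume is at most $Kh_1^-\cdots h_{n-i+1}^-$. Therefore $|\alpha_i|\le Kh_i\,h_1^-\cdots h_{n-i+1}^-$, which we insert in (3.3). ∎

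Fix $K\ge1$ valid in all parts of Proposition 3.3 that apply, and put

$$A_j=-\log(Kh_j),\qquad r_j=A_{j+1}-A_j,\qquad S_j=A_1+\dots+A_j.$$

These numbers are positive in late cycles. Let $r_{(1)}\le\dots\le r_{(L-1)}$ be $r_1,\dots,r_{L-1}$ in increasing order. Part a) of the proposition becomes

$$r_{(d+i)}\ge A_i^-. \tag{3.4}$$

Under (H), parts b) and c) give

$$r_n\ge A_1^-, \tag{3.5}$$

$$A_2^+\ge\min\{2A_1+S_n^-,\ \ 2A_2+S_{n-1}^-,\ \ A_1^++A_3\}\qquad(n\ge3). \tag{3.6}$$

To obtain the exact order we compare the $A_j$ with a recurrence that has two branches. Let $n\ge12$. A *state* is a vector $(a_1,\dots,a_{n+1},g)$. It has two *successors* $(a_1',\dots,a_{n+1}',g')$. In both, $a_1'=a_{n+1}$ and $g'=a_2-a_1$. The differences $a_{j+1}'-a_j'$, for $j=1,\dots,n$, are

$$\begin{aligned}&\text{(I)}&&a_2+g,\ a_1,\ a_3,\ a_4,\dots,a_{n-1},\ a_1;\\&\text{(II)}&&a_3,\ a_1,\ a_2,\ a_4,\dots,a_{n-1},\ a_1.\end{aligned}$$

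Put $q_j=(1+t_0)^{j-1}$ for $j\le n$, $q_{n+1}=q_n+t_0=\lambda_0$, and

$$\theta=\frac{t(2+t)}{1+t},\qquad R=1+\frac{t_0(2+t_0)}{1+t_0}.$$

Lemma 2.2 c) gives $\theta>1.85\,t$ and

$$Rq_3<1.82,\qquad 1.82\,t_0<\theta<R-1<1. \tag{3.7}$$

A state is *admissible* if, for some $\ell>0$,

$$\ell\le a_j/q_j\le R\ell\quad(1\le j\le n+1),\qquad 0\le a_2-a_1\le\theta a_1,\qquad 0\le g\le\theta(a_3-a_2). \tag{3.8}$$

**Proposition 3.4.** *Let $n\ge12$. An admissible state satisfies $2a_3\le a_n$, and both its successors are admissible. Starting from it, after $\nu$ successions of either kind we have $a_{n+1}\ge c\lambda^\nu$, with $c>0$ independent of $\nu$.*

*Proof.* We have $a_3<1.82\,\ell$ and $a_n\ge(\lambda_0-t_0)\ell>5\ell$. This proves the first assertion. Also $a_3<1.82\,t_0a_{n+1}<\theta a_{n+1}$. Both successors satisfy $0\le a_2'-a_1'\le a_3$ and $a_3'-a_2'=a_1$. Hence they satisfy the last two conditions in (3.8).

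For the first condition we use the classical contraction argument for stochastic matrices with a positive column ([12]). Put

$$y=t_0a_{n+1}\in[\ell,R\ell],\qquad \ell'=t_0y+(1-t_0)\ell.$$

We shall show that $\ell'\le t_0a_j'/q_j\le R\ell'$ for all $j$.

Define $\bar a_j$ by $\bar a_1=a_{n+1}$ and the successive differences $a_1,a_2,\dots,a_{n-1},a_1$. This linear operation takes $(q_j)$ to $(\lambda_0q_j)$. Thus $t_0\bar a_j/q_j$ is a weighted mean of the numbers $a_i/q_i$, in which $y$ has weight $1/q_j\ge t_0$. It follows that

$$\ell'\le t_0\bar a_j/q_j\le R\ell'-(R-1)t_0y.$$

We have $a_j'\ge\bar a_j$ for all $j$, which gives the lower bound. For $j\ne2,3$ we have

$$a_j'-\bar a_j\le g\le\theta(a_3-a_2)\le(R-1)y,$$

because $a_3-a_2<\ell$. This gives the upper bound for these $j$.

For $j=2,3$ we have

$$t_0a_2'\le y+t_0q_3R\ell,\qquad t_0a_3'\le y+t_0(q_3+1)R\ell.$$

We need the right sides to be at most $q_2R\ell'$ and $q_3R\ell'$ respectively. Since $q_3Rt_0<1$, it suffices to check this at $y=R\ell$. There the inequalities reduce to $q_3-1\le(R-1)q_2$ and $q_3-q_2\le(R-1)q_3$. The first is an equality, and it implies the second. So the successors are admissible.

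To estimate the growth, let

$$w_j=(1+t)^{n-1-j}\quad(2\le j\le n-1),\qquad w_1=\frac{w_2}{1-t-t^2},\qquad w_0=\lambda.$$

Equation (2.4) reads $\lambda=(1-t^2)w_1+tw_2+t$. Consequently

$$\lambda(w_0-w_1)=w_2+1-tw_1,\qquad \lambda(w_1-w_2)=(1+t)w_1,\qquad \lambda(w_{j-1}-w_j)=w_j\quad(3\le j\le n-1). \tag{3.9}$$

These numbers are all positive, since $tw_1<w_2$ by Lemma 2.2 b). Define

$$\Phi=a_{n+1}+tw_1g+\sum_{j=1}^{n-1}(w_{j-1}-w_j)a_j.$$

Summation by parts gives, for either successor,

$$\Phi'=\lambda a_{n+1}+\sum_{j=1}^{n-1}w_j(a_{j+1}'-a_j')+a_1+tw_1(a_2-a_1).$$

For successor (I), this equals $\lambda\Phi$ by (3.9). For successor (II), since $1-w_3/w_1=\theta$,

$$\Phi'-\lambda\Phi=w_1(a_3-a_2-g)-w_3(a_3-a_2)=w_1\big(\theta(a_3-a_2)-g\big)\ge0.$$

Finally, $0<\Phi\le Ka_{n+1}$ on admissible states. ∎

**Theorem 3.1.** *Assume (2.1), and let $x^k$ be generated by Gay-Schnabel's method.*

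a) *Under (H), the R-order is at least $\tau_n$.*

b) *Under (H), if $n\ge12$, the R-order is at least $\omega_n$.*

c) *Under (H), if $\liminf|\det(u_k,\dots,u_{k+n-1})|>0$, the R-order is at least $\rho_n$.*

d) *Under (H$_m$), if $n/2+1\le m<n$ and $d=n-m$, the R-order is at least $\beta^{1/n}$, where $\beta>1$ solves*

$$\beta=\sum_{0\le p\le (m-1)/(d+1)}\binom{m-1-pd}{p}\beta^{-p}.$$

*Proof.* Cycles have at most $n$ increments and $h_k$ decreases. Hence a bound $A_1\ge c\beta^\nu$ in the $\nu$-th late cycle, for all $\nu$, implies R-order at least $\beta^{1/n}$.

We treat a), c) and d) together. Take $\beta=\lambda_0$ in a) and $\beta=\rho_n^n$ in c), with $m=n$ in both. By (3.4),

$$A_{s+1}\ge A_1+A_1^-+\dots+A_{s-d}^-\qquad(0\le s\le m-1), \tag{3.10}$$

where empty sums are zero. Define $P_s=1+\beta^{-1}(P_0+\dots+P_{s-d-1})$. Pascal's rule gives

$$P_s=\sum_{0\le p\le s/(d+1)}\binom{s-pd}{p}\beta^{-p},$$

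which is $(1+1/\beta)^s$ if $d=0$.

We claim that $A_{s+1}\ge c\beta^\nu P_s$ for $0\le s\le m-1$ in the $\nu$-th late cycle. Choose $c$ so that this holds in the first two. If it holds up to the $\nu$-th, then:

- in a), (3.5) gives $A_1^+\ge A_n+A_1^-\ge c\beta^\nu(P_{n-1}+1/\beta)$;
- in c), Proposition 3.3 b) gives $A_1^+\ge A_1+S_n^-\ge c\beta^\nu P_n$;
- in d), $A_1^+\ge A_m\ge c\beta^\nu P_{m-1}$.

In each case the last expression is $c\beta^{\nu+1}$. Now (3.10), applied to the following cycle, completes the induction.

For b), we say that a cycle *dominates* a state if $A_j\ge a_j$ for $1\le j\le n+1$ and

$$\text{either}\quad A_2^+\ge a_{n+1}+a_2+g\quad\text{or}\quad r_1^+\ge a_3. \tag{3.11}$$

A given late cycle dominates the admissible state $a_j=cq_j$, $g=0$, if $c$ is small. By Proposition 3.4 it suffices to prove the following: if a cycle dominates an admissible state, then the next cycle dominates one of its successors.

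Suppose first that $r_1^+<a_3$, and take successor (I). By (3.11), $A_2^+\ge a_2'$. By (3.4), $r_1^+<r_{(3)}^+$, so $r_1^+$ is one of the two smallest of $r_1^+,\dots,r_{n-1}^+$. Hence, for $2\le s\le n-1$,

$$r_2^++\dots+r_s^+\ge a_1+a_3+\dots+a_s,$$

the right side being $a_1$ when $s=2$. Thus $A_{s+1}^+\ge a_{s+1}'$.

Suppose now that $r_1^+\ge a_3$, and take successor (II). Then $A_2^+\ge a_2'$ and $A_3^+\ge a_2'+a_1=a_3'$. For $3\le s\le n-1$, (3.10) gives $A_{s+1}^+\ge a_{n+1}+a_1+\dots+a_s=a_{s+1}'$.

In both cases $A_1^+\ge a_1'$, and $A_{n+1}^+\ge a_n'+a_1=a_{n+1}'$ by (3.5).

It remains to check (3.11) for the next cycle, to which we apply (3.6). If the third term is the minimum, then $r_1^{++}\ge A_3^+\ge a_3'$. Otherwise, since $2(a_2'-a_{n+1})\le2a_3\le a_n$,

$$A_2^{++}\ge\min\Big\{2a_{n+1}+\sum_{j=1}^{n}a_j,\ \ 2a_2'+\sum_{j=1}^{n-1}a_j\Big\}=2a_2'+\sum_{j=1}^{n-1}a_j.$$

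Both successors satisfy $a_{n+1}'+g'=a_n'+a_2\le a_2'+\sum_{j=1}^{n-1}a_j$. Therefore $A_2^{++}\ge a_{n+1}'+a_2'+g'$, as required. ∎

## 4. Sharpness of the bounds

We prescribe the iterates first and construct $F$ afterwards. This is a familiar way of building examples for quasi-Newton methods (see, for instance, [4]). In this section $x^*=0$, so $E_k=x^k$.

**Proposition 4.1.** *Let $x^k\to0$ have non-zero increments, with $\varepsilon_k\to0$. Divide the increments into consecutive blocks of $n$. In each block let $z_j=(I-Q_j)s_j$, suppose that $\|z_j\|\ge\sigma h_j$, and define the matrix $\Gamma$ by $\Gamma z_j=-E_{j+1}$, $1\le j\le n$. Suppose that in all blocks after the first*

$$\|\Gamma u_j^-\|\le Kh_j^-\qquad(1\le j\le n). \tag{4.1}$$

*Then, after finitely many blocks are deleted, the sequence is generated by Gay-Schnabel's method for some $B_0$ and some $F:\mathbb R^n\to\mathbb R^n$ satisfying (2.1). The blocks are its cycles.*

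*Proof.* We may assume $\varepsilon_k\le1/4$. We seek vectors $b_k$, which will equal $y_k-s_k$, in the Banach space with norm $\|b\|_*=\sup\|b_k\|/h_k^2$. Given $b$, put $f_k=-\sum_{i\ge k}b_i$. In each block define

$$Hs_j=b_j,\qquad B_j=I+H^-(I-Q_j)+HQ_j.$$

If $F(x^k)=x^k+f_k$, these matrices obey the update in (3.1), as in Proposition 3.1. The remaining equation $B_js_j=-F(x^j)$ becomes

$$H^-z_j=-E_{j+1}-f_j-HQ_js_j.$$

Define $Y$ by $Yz_j=-f_j-HQ_js_j$. Then we must solve

$$b_j^-=\Gamma s_j^-+Ys_j^-\qquad(1\le j\le n)$$

in all blocks. By (4.1), the terms $\Gamma s_j^-$ form a sequence of finite norm. The matrix $Y$ is linear in $b$, and $\|Y\|\le Kh_1\|b\|_*$ by Lemma 2.1. Hence

$$\|Ys_j^-\|/(h_j^-)^2\le K(h_1/h_n^-)\|b\|_*.$$

Since $h_1/h_n^-\to0$, the contraction principle gives a solution once enough blocks are deleted. We have $\|f_k\|\le Kh_k^2$ and $B_k\to I$.

Let $\psi$ be smooth and supported in the unit ball, with $\psi(0)=1$. Put

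$$F(x)=x+\sum_kf_k\,\psi\big(10(x-x^k)/h_k\big).$$

Since $\frac23h_k\le\|x^k\|\le\frac43h_k$, the supports are disjoint and do not contain $0$. The $k$-th term is $O(h_k^2)$, its first derivatives are $O(h_k)$, and its second derivatives are $O(1)$. So (2.1) holds with $J_*=I$, and $F(x^k)=x^k+f_k$.

Start the method at the beginning of a late block, with the matrix $I+H^-$. It accepts the $n$ increments of each block and then necessarily restarts, so it reproduces the sequence. ∎

**Theorem 4.1.** *Let $\sigma\in(0,1)$. In each of the following cases there are a map satisfying (2.1) and a sequence, generated by Gay-Schnabel's method, which satisfies (H).*

a) *$n\ge2$, every $n$ consecutive increments are orthogonal, and the R-order is exactly $\rho_n$.*

b) *$n\ge4$, and the R-order is exactly $\omega_n$.*

*Consequently, for $n\ge12$ the least R-order under (2.1) and (H) is $\omega_n$.*

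*Proof.* a) Let the $u_k$ run cyclically through the coordinate vectors. Put $h_k=2^{-\rho_n^k}$ and $x^k=-\sum_{i\ge k}s_i$. Then $\varepsilon_{k+n}=h_k$, so $\|\Gamma u_j^-\|=\|E_{j+1}\|/h_j\le Kh_j^-$. Proposition 4.1 applies.

b) Put $\eta=t^2(v_2-1)$. By (2.3), (2.4) and Lemma 2.2 b),

$$\begin{gathered}v_2-v_1=tv_2+\eta,\qquad v_3-v_2=t,\qquad v_{j+1}-v_j=tv_j\quad(3\le j<n),\\ \lambda-v_n=t,\qquad 0<\eta<t^2.\end{gathered} \tag{4.2}$$

Choose $\kappa\in(0,1]$ with $(1+\kappa^2)^{-1/2}\ge\sigma$, and a small $\delta_0>0$. The block numbered $\nu\ge0$ has a scale $\delta=\delta_0^{\lambda^\nu}$ and an orthonormal basis $e_1,\dots,e_n$, constructed below. We write $\delta_+=\delta^\lambda$. The increments of the block are

$$s_j=l_je_j\quad(j<n),\qquad s_n=l_np,\qquad p=e_n+\kappa e_3,$$

where $l_j=\delta^{v_j}$ for $j\ge2$. The vector $s_1=l_1e_1$, with $l_1>0$, will be supplied by the preceding block. Thus $z_j=l_je_j$ and $\|z_j\|\ge\sigma h_j$.

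Let $V_j$ be the span of $s_j,\dots,s_n$. Then $V_2=e_1^\perp$ and $V_3=\{e_1,e_2\}^\perp$. For $\nu\ge1$ put $\gamma=e_1^\top e_2^-$ and $\chi=|\gamma|\delta^{-\eta}$. We shall maintain

$$e_1\in V_2^-,\qquad e_1=\pm e_3^-+O(\delta^\eta),\qquad l_1=\delta(1+O(\delta^\eta)),\qquad \tfrac12\le\chi\le2. \tag{4.3}$$

In block $0$ take any orthonormal basis and $l_1=\delta_0$. In block $1$ take $l_1=\delta$, $\gamma=\delta^\eta$ and $e_1=\gamma e_2^-+\sqrt{1-\gamma^2}\,e_3^-$.

Suppose that (4.3) holds, and write $e_1=\gamma e_2^-+f$ with $f\in V_3^-$. Every $V_j^-$ contains $p^-$, and $e_1^\top p^-=\pm\kappa+O(\delta^\eta)\ne0$. So we can choose orthonormal $e_{n-1},\dots,e_3$ such that $e_j,\dots,e_{n-1}$ span $V_j^-\cap e_1^\perp$ for each $3\le j<n$.

The orthogonal complement of $e_1,e_3,\dots,e_{n-1}$ has the orthonormal basis $e_1^-$, $e_*=\|f\|e_2^--\gamma f/\|f\|$. Put

$$e_2=(e_*+e_1^-)/\sqrt2,\qquad e_n=(e_*-e_1^-)/\sqrt2.$$

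The coordinates $\pi_j=e_j^\top p^-$ are bounded, and

$$|\pi_1|\ge\kappa/2,\qquad \pi_2=\pi_n=-\frac{\gamma\pi_1}{\sqrt2\,\|f\|}. \tag{4.4}$$

Let $T_j=\sum_{i\le j}\pi_i/l_i$. Define the first increment $s_{n+1}$ of the following block by

$$\sum_{j=1}^nT_js_{j+1}=0. \tag{4.5}$$

By (4.2), the ratios $l_{j+1}/l_j$ with $j=1$ or $3\le j<n$ are $O(\delta^{tv_2+\eta})$. Also $\delta^{tv_2+\eta}=\delta^{t+\eta}\delta_+^\eta$, and $|\pi_2|$ has the exact order $\delta^\eta$. Therefore

$$\begin{gathered}T_2s_3=\pi_2\delta^t(1+O(\delta_+^\eta))e_3,\qquad T_n=(\pi_n/l_n)(1+O(\delta_+^\eta)),\\ T_js_{j+1}=O(|\pi_2|\delta^t\delta_+^\eta)\qquad(j=1\text{ or }3\le j<n).\end{gathered}$$

In particular $T_n\ne0$. Since $l_n\delta^t=\delta_+$, we obtain

$$s_{n+1}\in V_2,\qquad s_{n+1}=-\delta_+\big(e_3+O(\delta_+^\eta)\big).$$

These are the first three conditions of (4.3) for the following block. The constants here depend only on $n$ and $\kappa$, because we have used only (4.4), $\frac12\le l_1/\delta\le2$ and $\frac12\le\chi\le2$.

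Furthermore $e_2^\top s_{n+1}=-\pi_1l_2/(l_1T_n)$. With (4.3) and (4.4), this gives

$$\chi\chi^+=\sqrt2\,(1+O(\delta^\eta)).$$

We have $\chi=1$ in block $1$, and the sum of $\delta^\eta$ over all blocks tends to zero with $\delta_0$. So, for small $\delta_0$, the values of $\chi$ stay alternately near $1$ and $\sqrt2$. This completes the induction.

Put $x^k=-\sum_{i\ge k}s_i$. In each block $h_j$ has the exact order $\delta^{v_j}$, and $h_j^-$ has the exact order $\delta^{tv_j}$. Hence $\varepsilon_k\to0$, and the R-order is exactly $\lambda^{1/n}$.

It remains to verify (4.1). Since $\|\Gamma e_j\|\le K\varepsilon_j$, (4.2) gives

$$\|\Gamma\|\le Kh_1^-,\qquad \|\Gamma e_1\|\le K|\gamma|h_2^-,\qquad \|\Gamma e_j\|\le Kh_j^-\quad(3\le j<n).$$

The first estimate is (4.1) for $j=1$. Next, $E_{j+1}=E_{n+2}-s_{j+1}-\dots-s_{n+1}$, so (4.5) yields

$$\Gamma p^-=-\sum_{j=1}^n(\pi_j/l_j)E_{j+1}=-T_nE_{n+2}.$$

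Its norm is $O(\delta^{\lambda v_2-v_n})=O(h_n^-)$, because $\lambda v_2-v_n>\lambda(v_2-1)>1>tv_n$.

For $j\ge3$, the vector $u_j^-\in V_j^-$ is a combination of $p^-,e_j,\dots,e_{n-1}$. The coefficients are bounded, since $|\pi_1|\ge\kappa/2$. This proves (4.1) for $j\ge3$, and also $\|\Gamma f\|\le Kh_3^-$.

Finally, $\gamma u_2^-=e_1-f$, and $h_3^-\le K|\gamma|h_2^-$ because $\eta<t^2$. This proves (4.1) for $j=2$, and Proposition 4.1 gives b).

The last assertion follows from b) and Theorem 3.1 b). ∎

## 5. Final remarks

The table compares the orders. By Lemma 2.2, both $\log\tau_n$ and $\log\omega_n$ are asymptotic to $2\log\rho_{2n-1}$.

| $n$ | $\rho_{2n-1}$ (bound of [10]) | $\tau_n$ | $\omega_n$ | $\rho_n$ |
|---|---|---|---|---|
| 2 | 1.3803 | 1.4142 | – | 1.4656 |
| 4 | 1.2321 | 1.2972 | 1.3113 | 1.3247 |
| 12 | 1.1036 | 1.1586 | 1.1589 | 1.1631 |

Martínez suspected that the method has a lower order than the sequential secant method. Theorem 4.1 b) confirms this in the worst case for $n\ge4$. With complete cycles, however, the loss in the logarithm of the order is less than the fraction $1/n$.

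Complete cycles are not needed to pass the earlier bound. For $n=12$, Theorem 3.1 d) gives an order above $1.114$ for superlinearly convergent sequences whose cycles have at least ten increments.

We have not determined the least order under (H) for $2\le n\le11$. It lies in $[\tau_n,\omega_n]$ for $4\le n\le11$, and in $[\tau_n,\rho_n]$ for $n=2,3$. Our examples have Lipschitz Jacobians, which is the class considered in [10]; we do not claim sharpness for smoother classes, nor for Theorem 3.1 d).
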